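\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\rE}{{\mathbb E}}
\newcommand{\rR}{{\mathbb R}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\dc}{\mathrm{dc}}
\newcommand{\reg}{{\mathrm{REG}}}
\newcommand{\BE}{\mathrm{BE}}
\newcommand{\FG}{\mathrm{FG}}
\newcommand{\LS}{\mathrm{LS}}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{A Pointwise Proof of the Regret Bound for\\ Feel-Good Thompson Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Zhang bounded the frequentist regret of Feel-Good Thompson Sampling by a decoupling coefficient and a log partition function. The established proof splits an exponential moment of the posterior into two factors and estimates them by different methods. We show that no splitting is needed. One scalar inequality, applied to each model before any posterior averaging, gives the theorem in a few lines. The proof covers the original assumptions and the whole range of parameters, and it lowers the additive term from $1.5\lambda(b+1)^2T$ to $\lambda b^2T$. It also gives the corresponding theorem for deterministic MDPs. For linearly embeddable bandits, it bypasses a truncation lemma of the original analysis, to which we give a counterexample.
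\end{abstract}

\section{Introduction}

We study contextual bandits \cite{langford2007}, in which a player faces an adversary for $T$ rounds. Round $t$ has three steps:
\begin{itemize}
\item the adversary reveals a context $x_t$, which may depend on the history $S_{t-1}=[(x_s,a_s,r_s)]_{s<t}$;
\item the player chooses $a_t$ from an action set $\cA(x_t)$;
\item a reward $r_t$ is drawn from a law determined by $(x_t,a_t)$, with unknown mean $f_*(x_t,a_t)$.
\end{itemize}
With $f_*(x)=\max_{a\in\cA(x)}f_*(x,a)$, the quantity to be bounded is
\[
\sum_{t=1}^T\rE\,\reg_t,\qquad \reg_t=f_*(x_t)-f_*(x_t,a_t).
\]

Thompson Sampling \cite{thompson1933} acts greedily for a model drawn from a posterior. Zhang \cite{zhang2021} added to the log-likelihood a Feel-Good term, which rewards models that predict a large maximum reward. The main result, Theorem~2 of \cite{zhang2021}, bounds the regret of this method for any prior, for unbounded and misspecified models, and for any weight on the new term.

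This paper gives a simpler proof of that theorem. The difficulty is that the posterior update multiplies a least squares factor by a Feel-Good factor, and the second factor can be small enough to hide the gain from the first. Our observation is that, up to a harmless rescaling, the Feel-Good factor $e^g$ is at most $1+g+g^2/2$, and \emph{this polynomial is never below $1/2$}. Once the polynomial replaces the exponential, half of the least squares gain survives for every model. The theorem then follows by linearity of expectation.

The entire proof is in Section~\ref{sec:analysis}, and it quotes no outside result. The remaining sections treat consequences and extensions.

\section{Related Work}

The regret decomposition and the decoupling coefficient used below come from \cite{zhang2021}. So do the treatment of the noise and the use of a log partition function, both of which go back to the analysis of exponential weights \cite{cesabianchi2006}. What we replace is the technical core, Appendix~A of \cite{zhang2021}. There, Jensen's inequality moves the expectation over the reward inside a logarithm, and H\"older's inequality splits the resulting exponential moment. The least squares moment is then bounded by a second order expansion, and the Feel-Good moment by Hoeffding's lemma. Our proof has none of these four steps. It uses $\ln z\le z-1$ and Lemma~\ref{lem:scalar}.

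The simplest account of the earlier argument that we know is the sketch of Li and Gu \cite[Section~6.1]{li2025}. It takes equal H\"older exponents, and still estimates two moments, one of them by Hoeffding's lemma. Li, Zhao and Gu \cite{li2026} reuse the bounded-loss argument of the expected regret analysis to obtain high probability bounds. Related estimates for other likelihoods appear in \cite{agarwal2022,neu2024}. The variational method of \cite{dann2021,li2025} concerns a different posterior, whose optimism term is not accumulated over past contexts.

Closer in spirit to our proof is the analysis of optimistic estimation by Foster et al.\ \cite{foster2023}, which uses the classical second order bound for exponential weights. For signed losses, that bound requires bounded losses and a small learning rate. It does not apply directly here, because the excess loss is unbounded and the Feel-Good weight is arbitrary.

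The inequality $e^{g-g^2/2}\le1+g+g^2/2$ is known from the theory of self-normalized martingales; see \cite{bercu2008}, and \cite{delyon2009} for a sharper form. Our contribution is to use the positive minimum of its right hand side to keep the two parts of the posterior update together.

\section{Feel-Good Thompson Sampling}

Let $p_0$ be a prior on a parameter space $\Omega$, and let $f(\theta,x,a)$ be the real valued prediction of model $\theta$. Fix a greedy action $a(\theta,x)\in\arg\max_{a\in\cA(x)}f(\theta,x,a)$, and write $f(\theta,x)=f(\theta,x,a(\theta,x))$. For $\eta,\lambda>0$ and $b\ge1$, the loss in round $t$ is
\[
L_t(\theta)=\eta\,(f(\theta,x_t,a_t)-r_t)^2-\lambda\min(b,f(\theta,x_t)).
\]
Let $\Omega=\Omega_0\supset\Omega_1\supset\cdots\supset\Omega_T$, where $\Omega_t$ is determined by $(S_{t-1},x_t)$. In round $t$ the algorithm draws $\theta_t$ from
\begin{equation}
p_t(d\theta)\propto I(\theta\in\Omega_t)\exp\Big(-\sum_{s<t}L_s(\theta)\Big)\,p_0(d\theta),
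\label{eq:posterior}
\end{equation}
and plays $a_t=a(\theta_t,x_t)$. Here $I(\cdot)$ is the indicator function. We take all quantities to be measurable and $p_0(\Omega_t)>0$, so that the algorithm is defined.

The excess loss and the partition function are
\begin{align*}
\Delta L_t(\theta)&=L_t(\theta)-\eta\,(f_*(x_t,a_t)-r_t)^2+\lambda f_*(x_t),\\
W_t&=\rE_{\theta\sim p_0}\,I(\theta\in\Omega_t)\exp\Big(-\sum_{s\le t}\Delta L_s(\theta)\Big),
\qquad Z_T=\rE\ln W_T.
\end{align*}
Since $\Delta L_s-L_s$ does not depend on $\theta$, either loss may be used in \eqref{eq:posterior}.

\section{Theoretical Analysis}
\label{sec:analysis}

The assumption and definitions are those of \cite{zhang2021}.

\begin{assumption}
We have $f_*(x,a)\in[0,1]$ for all $x$ and $a\in\cA(x)$. The noise $\epsilon_t=r_t-f_*(x_t,a_t)$ satisfies $\rE_{r_t|x_t,a_t}\,e^{\rho\epsilon_t}\le e^{\rho^2/8}$ for all $\rho\in\rR$.
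\label{assump:reward}
\end{assumption}

Write $f_b=\max(-b,\min(b,f))$, for both $f(\theta,x,a)$ and $f(\theta,x)$. Because $a_t$ is greedy for $\theta_t$,
\begin{equation}
\reg_t=\underbrace{f_b(\theta_t,x_t,a_t)-f_*(x_t,a_t)}_{\BE_t}
-\underbrace{[f_b(\theta_t,x_t)-f_*(x_t)]}_{\FG_t}.
\label{eq:decomp}
\end{equation}

\begin{definition}[Decoupling Coefficient]
For $\Omega'\subset\Omega$, let $\dc(x,b,\Omega')$ be the least $K\in[0,\infty]$ with the following property. Whenever $\theta,\tilde\theta$ are independent draws from one distribution on $\Omega'$ and $a=a(\theta,x)$,
\[
\rE\,[f_b(\theta,x,a)-f_*(x,a)]\le\mu\,\rE\,(f_b(\tilde\theta,x,a)-f_*(x,a))^2+\frac K{4\mu}
\qquad\text{for all }\mu>0.
\]
\label{def:dc}
\end{definition}

For the analysis, let $\tilde\theta_t$ be a second draw from $p_t$, independent of $(\theta_t,r_t)$ given $(S_{t-1},x_t)$, and put
\[
\LS_t=(f_b(\tilde\theta_t,x_t,a_t)-f_*(x_t,a_t))^2.
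\]

\begin{theorem}
Let Assumption~\ref{assump:reward} hold, and let $b\ge1$, $\lambda>0$ and $0<\eta\le1/(b+1)^2$. Then
\begin{align*}
\sum_{t=1}^T\rE\,\reg_t
&\le\frac\lambda\eta\sum_{t=1}^T\rE\,\dc(x_t,b,\Omega_t)
+\frac\eta{4\lambda}\sum_{t=1}^T\rE\,\LS_t-\sum_{t=1}^T\rE\,\FG_t\\
&\le\frac\lambda\eta\sum_{t=1}^T\rE\,\dc(x_t,b,\Omega_t)+\lambda b^2T-\frac{Z_T}\lambda.
\end{align*}
\label{thm:bandit}
\end{theorem}

This is Theorem~2 of \cite{zhang2021}, with $\lambda b^2T$ in place of $1.5\lambda(b+1)^2T$. We have written out the expectation of the decoupling coefficient, since $x_t$ and $\Omega_t$ may be random. The proof starts from an inequality between two real numbers.

\begin{lemma}
For all $g\in\rR$ and $y\in[0,1]$,
\[
\exp\Big(g-\frac{g^2}2-\frac{3y}4\Big)\le1+g+\frac{g^2}2-\frac y4.
\]
\label{lem:scalar}
\end{lemma}

\begin{proof}
Let $P=1+g+g^2/2\ge1/2$. Then $Pe^{-g+g^2/2}\ge P\cdot(1-g+g^2/2)=1+g^4/4\ge1$. Also $e^{-3y/4}\le1-y/2$, by convexity and $e^{-3/4}<1/2$. So the left hand side is at most $P\cdot(1-y/2)\le P-y/4$.
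\end{proof}

We apply it to the prediction error of $\tilde\theta_t$. Define
\[
D_t=f(\tilde\theta_t,x_t,a_t)-f_*(x_t,a_t),\qquad y_t=\min(1,\eta D_t^2).
\]

\begin{lemma}
Under Assumption~\ref{assump:reward}, if $\eta\le1/2$, then
\[
Z_T\le\sum_{t=1}^T\rE\Big[\lambda\,\FG_t+\lambda^2b^2-\frac{y_t}4\Big].
\]
\label{lem:aggregate}
\end{lemma}

\begin{proof}
We have $W_0=1$, and $W_t\le W_{t-1}\,\rE_{\theta\sim p_t}e^{-\Delta L_t(\theta)}$ because $\Omega_t\subset\Omega_{t-1}$. Take logarithms, apply $\ln z\le c_t-1+ze^{-c_t}$ with $c_t=\lambda^2b^2/2-\lambda f_*(x_t)$, and sum over $t$. Taking the expectation of the sum gives
\begin{equation}
Z_T\le\sum_{t=1}^T\rE\Big[c_t-1+e^{-\Delta L_t(\tilde\theta_t)-c_t}\Big].
\label{eq:potential}
\end{equation}
Let $g_t=\lambda f_b(\tilde\theta_t,x_t)$. Since $\min(b,f)\le f_b$ and $|g_t|\le\lambda b$, expanding the square in $\Delta L_t$ yields
\[
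-\Delta L_t(\tilde\theta_t)-c_t\le g_t-g_t^2/2-\eta D_t^2+2\eta D_t\epsilon_t.
\]
Now average over $r_t$ alone. Assumption~\ref{assump:reward} gives $\rE_{r_t}e^{2\eta D_t\epsilon_t}\le e^{\eta^2D_t^2/2}\le e^{\eta D_t^2/4}$, so by Lemma~\ref{lem:scalar},
\begin{equation}
\rE_{r_t}\,e^{-\Delta L_t(\tilde\theta_t)-c_t}
\le\exp\Big(g_t-\frac{g_t^2}2-\frac{3y_t}4\Big)
\le1+g_t+\frac{g_t^2}2-\frac{y_t}4.
\label{eq:pointwise}
\end{equation}
Insert this into \eqref{eq:potential}. As $\tilde\theta_t$ and $\theta_t$ have the same conditional law, $\rE[c_t+g_t+g_t^2/2]\le\lambda\,\rE\,\FG_t+\lambda^2b^2$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bandit}]
Condition on $(S_{t-1},x_t)$, and bound $\BE_t$ in \eqref{eq:decomp} by Definition~\ref{def:dc} with $\mu=\eta/(4\lambda)$. This gives the first inequality. Since $f_*\in[0,1]\subset[-b,b]$, we have $\LS_t\le\min((b+1)^2,D_t^2)$, and hence $\eta\,\LS_t\le y_t$. The second inequality now follows from Lemma~\ref{lem:aggregate}.
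\end{proof}

No integrability condition was needed. By \eqref{eq:pointwise}, the upper bound on $\ln W_T$ that led to \eqref{eq:potential} is integrable, so $Z_T$ is defined in $[-\infty,\infty)$.

\section{Examples}
\label{sec:examples}

To recover the explicit bounds of \cite{zhang2021}, we use the usual covariance argument. It appears in various forms in \cite{russo2016,zhang2021,li2026}, and we include it for completeness.

\begin{lemma}
Let $(u,v)$ be a pair of random vectors in $\rR^K$, and let $v'$ be a copy of $v$ independent of the pair. For all $\mu>0$,
\[
\rE\,|u^\top v|\le\mu\,\rE\,(u^\top v')^2+\frac K{4\mu}.
\]
\label{lem:cov}
\end{lemma}

\begin{proof}
By monotone convergence applied to $v\,I(\|v\|\le n)$, we may assume that $v$ is bounded. Let $\Sigma=\rE\,vv^\top$, with pseudoinverse $\Sigma^+$. Almost surely $v$ lies in the range of $\Sigma$, so
\[
|u^\top v|=|(\Sigma^{1/2}u)^\top(\Sigma^+)^{1/2}v|\le\mu\,u^\top\Sigma u+\frac{v^\top\Sigma^+v}{4\mu}.
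\]
Finally, $\rE\,u^\top\Sigma u=\rE\,(u^\top v')^2$ and $\rE\,v^\top\Sigma^+v=\operatorname{rank}\Sigma\le K$.
\end{proof}

\subsection{Finite Action Space}

Suppose that $|\cA(x)|\le K$. Let $u$ have coordinates $f_b(\theta,x,a)-f_*(x,a)$ for $a\in\cA(x)$, and let $v$ be the coordinate vector of $a(\theta,x)$. Lemma~\ref{lem:cov} says that $\dc(x,b,\Omega)\le K$. For $b=1$, $\eta\le1/4$ and $\Omega_t=\Omega$, Theorem~\ref{thm:bandit} therefore contains Theorem~1 of \cite{zhang2021}, with $6\lambda T$ reduced to $\lambda T$:
\[
\sum_{t=1}^T\rE\,\reg_t\le\frac{\lambda KT}\eta+\lambda T-\frac{Z_T}\lambda.
\]
If $p_0$ is uniform on $N\ge2$ models, one of which is $f_*$, then $Z_T\ge-\ln N$. With $\eta=1/4$ and the best $\lambda$, the regret is at most $2\sqrt{(4K+1)T\ln N}$.

\subsection{Linearly Embeddable Bandits}

Suppose that there are vectors in $\rR^K$ such that
\begin{equation}
f(\theta,x,a)=w(\theta,x)^\top\phi(x,a),\qquad f_*(x,a)=w_*(x)^\top\phi(x,a).
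\label{eq:linear}
\end{equation}
Lemma~2 of \cite{zhang2021} asserts that $\dc(x,b,\Omega)\le K$ if in addition $f\ge-b$. Because of the truncation in Definition~\ref{def:dc}, this can fail. Appendix~\ref{apx:counter} gives an example with $b=1$, $K=2$ and an infinite coefficient. The regret bound deduced from that lemma is nevertheless true, and it follows from Lemma~\ref{lem:aggregate}, where the error is capped instead of the prediction.

\begin{proposition}
Assume \eqref{eq:linear} and the conditions of Theorem~\ref{thm:bandit}. Then
\[
\sum_{t=1}^T\rE\,\reg_t\le\frac{C\lambda KT}\eta+\lambda b^2T-\frac{Z_T}\lambda
\]
holds with $C=1$ if $f(\theta,x_t,a)\ge-b$ for all $t$, $\theta\in\Omega_t$ and $a\in\cA(x_t)$. Without this condition it holds with $C=4$.
\label{prop:linear}
\end{proposition}

The proof is in Appendix~\ref{apx:linear}. The first case recovers the bound of \cite{zhang2021}. The second allows $\Omega_t=\Omega$. It confirms, up to a constant factor, the suggestion made there that the posterior need not be restricted.

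\section{Generalization to Reinforcement Learning}

Consider an episodic MDP $M$ with horizon $H$, deterministic transitions, and initial states $x_t^1$ chosen by an adversary. At step $h$, a reward in $[0,1]$ is drawn from a law determined by the state-action pair $z=(x,a)$, with mean $\bar r^h(z)$. Let $V^1$ be the optimal value function at the first step.

A model $f\in\cF$ consists of functions $f^1,\ldots,f^H$ of a state and an action. Put $f^h(x)=\max_af^h(x,a)$ and $f^{H+1}=0$. If $z$ leads to the state $x'$ at step $h$, the Bellman residual is
\[
\cE^h(f,z)=f^h(z)-\bar r^h(z)-f^{h+1}(x').
\]
Let $z^h(f,x^1)$ be the $h$-th pair on the greedy path of $f$ from $x^1$. In episode $t$, the algorithm draws $f_t$ from \eqref{eq:posterior} with $\Omega_t=\cF$, and follows the path $z_t^h=(x_t^h,a_t^h)=z^h(f_t,x_t^1)$. With $\epsilon_t^h=r_t^h-\bar r^h(z_t^h)$, the losses are now
\begin{align*}
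L_t(f)&=\eta\sum_{h=1}^H\big(f^h(z_t^h)-r_t^h-f^{h+1}(x_t^{h+1})\big)^2-\lambda f^1(x_t^1),\\
\Delta L_t(f)&=L_t(f)-\eta\sum_{h=1}^H(\epsilon_t^h)^2+\lambda V^1(x_t^1).
\end{align*}
Define $Z_T$ and the second posterior draw $\tilde f_t$ as before, and let
\[
\reg_t=V^1(x_t^1)-\sum_{h=1}^H\bar r^h(z_t^h),\qquad
\FG_t=f_t^1(x_t^1)-V^1(x_t^1),\qquad
\LS_t^h=\cE^h(\tilde f_t,z_t^h)^2.
\]
The coefficient $\dc(\cF,M)$ is the least $K$ such that
\[
\rE\,\cE^h(f,z^h(f,x^1))\le\mu\,\rE\,\cE^h(\tilde f,z^h(f,x^1))^2+\frac K{4\mu}
\]
for all $h$, $x^1$, $\mu>0$ and all independent, identically distributed $f,\tilde f\in\cF$. If $\cE^h(f,z)=w^h(f,x^1)^\top\phi^h(z)$ with vectors in $\rR^K$, then $\dc(\cF,M)\le K$ by Lemma~\ref{lem:cov}.

The next result is Theorem~3 of \cite{zhang2021}, with its constant $1.5$ reduced to $1/4$.

\begin{theorem}
Suppose that $f^1(x^1)\in[0,Hb]$ and $|\cE^h(f,z)|\le b$ for all $f\in\cF$, $x^1$, $h$ and $z$, where $b\ge0$. If $\lambda>0$ and $0<\eta\le\min(1/4,1/(Hb^2))$, then
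\begin{align*}
\sum_{t=1}^T\rE\,\reg_t
&\le\frac{\lambda TH}\eta\dc(\cF,M)+\frac\eta{4\lambda}\sum_{t=1}^T\sum_{h=1}^H\rE\,\LS_t^h-\sum_{t=1}^T\rE\,\FG_t\\
&\le\frac{\lambda TH}\eta\dc(\cF,M)+\frac{\lambda H^2b^2T}4-\frac{Z_T}\lambda.
\end{align*}
\end{theorem}

\begin{proof}
The residuals of $f_t$ telescope along its greedy path, so $\reg_t=\sum_h\cE^h(f_t,z_t^h)-\FG_t$. The definition of $\dc(\cF,M)$ with $\mu=\eta/(4\lambda)$ gives the first inequality.

For the second, let $\sigma=\lambda Hb/2$ and set
\[
g_t=\lambda\tilde f_t^1(x_t^1)-\sigma,\qquad
c_t=\frac{\sigma^2}2+\sigma-\lambda V^1(x_t^1),\qquad
y_t=\eta\sum_{h=1}^H\LS_t^h.
\]
The derivation of \eqref{eq:potential} holds for these losses and this $c_t$. We have $|g_t|\le\sigma$, $y_t\in[0,1]$, and
\[
-\Delta L_t(\tilde f_t)-c_t\le g_t-g_t^2/2-y_t+2\eta\sum_{h=1}^H\cE^h(\tilde f_t,z_t^h)\,\epsilon_t^h.
\]
Given the history, $x_t^1$, $f_t$ and $\tilde f_t$, the path is fixed. A reward in $[0,1]$ meets the noise condition of Assumption~\ref{assump:reward} \cite{hoeffding1963}. Averaging over $r_t^H,\ldots,r_t^1$ in turn, the last term therefore contributes a factor of at most $e^{\eta y_t/2}\le e^{y_t/4}$. Thus \eqref{eq:pointwise} holds, and \eqref{eq:potential} gives $Z_T\le\sum_t\rE[\lambda\,\FG_t+\sigma^2-y_t/4]$, which is the second inequality.
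\end{proof}

\section{Conclusion}

The regret bound for Feel-Good Thompson Sampling does not require separate moment estimates under the posterior. After the noise is averaged out, the weight update of each model is bounded by a polynomial, and the theorem is obtained by summing expectations. The same computation serves for bandits and for deterministic MDPs. It also controls the capped squared error, which is the quantity needed when linear models are unbounded.

\appendix

\section{Proof of Proposition~\ref{prop:linear}}
\label{apx:linear}

By \eqref{eq:decomp} and Lemma~\ref{lem:aggregate}, it suffices to show that
\begin{equation}
\rE\,\BE_t\le\frac{\rE\,y_t}{4\lambda}+\frac{C\lambda K}\eta.
\label{eq:goal}
\end{equation}
Condition on $(S_{t-1},x_t)$, write $x=x_t$ and $\mu=\eta/(4\lambda)$, and draw $\theta\sim p_t$. Put
\[
v=\phi(x,a(\theta,x)),\qquad u=\beta(\theta)\,(w(\theta,x)-w_*(x)),
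\]
where $\beta(\theta)\in[0,1]$ is chosen so that
\[
u^\top v=\max\big(0,\,f_b(\theta,x)-f_*(x,a(\theta,x))\big)\in[0,b].
\]
Such a choice exists: if the right hand side is positive, then $f_b(\theta,x)>0$, and so $f_b(\theta,x)\le f(\theta,x)$. This rescaling is adapted from \cite[Appendix~B]{zhang2021}. It gives $\rE\,\BE_t\le\rE\,u^\top v$. Realizing $\theta$ as $\tilde\theta_t$ and the independent copy $v'$ as $\phi(x,a_t)$, we also have $|u^\top v'|\le|D_t|$.

\paragraph{The case $C=1$.}
For every action $a$, the bounds $-b\le f(\theta,x,a)\le f(\theta,x)$ and $f_*\in[0,1]$ imply
\[
-(b+1)\le u^\top\phi(x,a)\le u^\top v+1\le b+1.
\]
Hence $\eta(u^\top v')^2\le y_t$, and Lemma~\ref{lem:cov} gives \eqref{eq:goal}.

\paragraph{The case $C=4$.}
Since $\eta\min(b^2,(u^\top v')^2)\le y_t$, it is enough to prove
\begin{equation}
\rE\,u^\top v\le\mu\,\rE\min\big(b^2,(u^\top v')^2\big)+\frac K\mu.
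\label{eq:capped}
\end{equation}
We use the familiar device of sampling and deletion. Take $m=\lceil\mu b\rceil$ independent copies $(u_i,v_i)$ of $(u,v)$. Let $M_{ij}=u_i^\top v_j$, and let $J$ be the set of $i$ with $|M_{ij}|\le b$ for all $j$. For a fixed sample, apply Lemma~\ref{lem:cov} with parameter $m/(2b)$ to the pair $(I(i\in J)\,u_i,\,v_i)$, where $i$ is uniform. After multiplying by $2m$, we obtain
\[
2\sum_{i\in J}M_{ii}\le\frac1b\sum_{i\in J}\sum_{j=1}^mM_{ij}^2+Kb.
\]
Each diagonal term on the right satisfies $M_{ii}^2/b\le M_{ii}$ and can be moved to the left. If $i\notin J$, then some $j\ne i$ has $|M_{ij}|>b$, so $M_{ii}\le b=\min(b^2,M_{ij}^2)/b$. Adding these rows gives
\[
\sum_{i=1}^mM_{ii}\le\frac1b\sum_{i\ne j}\min(b^2,M_{ij}^2)+Kb.
\]
Take expectations and divide by $m$. Since $(m-1)/b\le\mu$ and $b/m\le1/\mu$, this proves \eqref{eq:capped}.
\qed

\section{A Linear Model with Infinite Decoupling Coefficient}
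\label{apx:counter}

Take $b=1$, a single context (omitted from the notation), and $\cA=\Omega=[0,1]$. Let
\[
f_*(a)=1-a^3,\qquad f(\theta,a)=1-a^3+3\theta^2a.
\]
This model is nonnegative and realizable, and it satisfies \eqref{eq:linear} with $\phi(a)=(1-a^3,a)\in\rR^2$. The greedy action of $\theta$ is $a=\theta$, and the truncated error is
\[
f_b(\theta,a)-f_*(a)=\min(a^3,3\theta^2a).
\]
Give $\theta=2^{-i}$ probability $\delta8^i$ for $i=1,\ldots,n$, where $\delta$ is the normalizing constant. The left hand side in Definition~\ref{def:dc} equals $n\delta$. The decoupled squared error equals
\[
\delta^2\sum_{i,j=1}^n\min\big(8^{i-j},\,9\cdot2^{j-i}\big)
\le n\delta^2\Big(\sum_{k\ge0}8^{-k}+9\sum_{k\ge1}2^{-k}\Big)\le11n\delta^2.
\]
Choosing $\mu=1/(22\delta)$ shows that the decoupling coefficient is at least $n/11$ for every $n$.

The step that fails in \cite[Appendix~B]{zhang2021} is the claim that the rescaled error is dominated by the truncated error at every action. Here the rescaled error is $\theta^2a$, which exceeds the truncated error $a^3$ whenever $0<a<\theta$. Theorem~\ref{thm:bandit} does not depend on that step.

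\end{document}
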